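# Infeasibility of Second-Order Regret Bounds with Switching Costs: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gofer (2014) showed that in online linear optimization with a normed switching cost (SC), a bound on the quadratic variation of the losses implies no bound on the regret. We give a short proof that uses only the triangle inequality and the convexity of a sequence. The learner's worst-case cost is convex as a function of the cumulative loss, while the loss of the best fixed decision is concave and not linear. Their difference therefore cannot be bounded above. The proof covers every decision set with at least two points, and randomized learners facing an oblivious adversary. The same argument gives the corresponding negative result for option pricing with transaction costs.

**Keywords:** Online Linear Optimization, Switching Costs, Quadratic Variation, Lower Bounds, Option Pricing

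## 1. Introduction

In online linear optimization (OLO), a learner repeatedly picks a decision $\mathbf x_t$ from a compact convex set $\mathcal K\subset\mathbb R^N$, then sees a loss vector $\mathbf l_t\in\mathbb R^N$ and pays $\mathbf x_t\cdot\mathbf l_t$. With switching costs it also pays $\sigma(\mathbf x_t,\mathbf x_{t+1})$ between rounds. Its *augmented regret* after $T$ rounds is

$$\sum_{t=1}^{T}\mathbf x_t\cdot\mathbf l_t+\sum_{t=1}^{T-1}\sigma(\mathbf x_t,\mathbf x_{t+1})-\min_{\mathbf u\in\mathcal K}\ \mathbf u\cdot\sum_{t=1}^T\mathbf l_t .$$

The SC is *normed* if $\sigma(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|$ for some norm.

When switching is free, regret $O(\sqrt Q)$ is attainable on sequences whose *quadratic variation* $\sum_t\|\mathbf l_t\|_2^2$ is below $Q$, however long they are. The main theorem of Gofer (2014, Theorem 3 and Corollary 4) says that under a normed SC, no function of $Q$ bounds the augmented regret. This is the theorem we reprove.

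### 1.1. Existing Proofs

Gofer's adversary runs a reference algorithm defined by a concave potential, and reverses the losses whenever the learner is about to outperform it. The analysis splits according to whether the cumulative loss leaves an interval. It relies on the individual-sequence regret bounds of Gofer and Mansour (2012) and on a Hessian estimate between reversals. Further arguments handle randomized learners and supply a potential for each class of decision sets.

A shorter route is to rescale a minimax lower bound for experts with SCs (Geulen et al., 2010; Altschuler and Talwar, 2018). The closest version is that of Zhao et al. (2023), who treat the $\ell_1$ cost. In this method the losses are random and constant on blocks of rounds. One shows that moving inside a block gains the learner little, and that an anti-concentration estimate for binomial sums gives the best expert a large advantage. One then tunes the block length and the scale of the losses.

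### 1.2. Contributions in This Paper

We keep one ingredient of the second route, a block of identical losses, and use it to extend an arbitrary sequence by a single block. The new step is to take the supremum of the learner's cost over all allowed sequences with a given sum. The one-block extension shows that this supremum is convex in the sum, and the theorem follows at once.

No hard sequence has to be constructed. In contrast to the first route, there is no reference algorithm, potential or case analysis. In contrast to the second, there is no random adversary, anti-concentration estimate or balancing of parameters. The proof invokes no earlier regret bound, not even the classical $\Omega(\sqrt T)$. Like the original theorem, its conclusion is qualitative.

The result is also somewhat stronger than the original. Gofer's admissibility hypothesis is reduced to $|\mathcal K|\ge2$, which is necessary, and a fixed loss sequence suffices even against a randomized learner.

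### 1.3. Related Work

Cancelling the learner's move by averaging over two opposite outcomes goes back to Cover (1965). Abernethy et al. (2009) express minimax regret as a gap in Jensen's inequality. For a budget on switching, deterministic adversaries were given by Chen et al. (2020), whose one-dimensional argument uses a quadratic potential and a stopping rule, and by Wang et al. (2021), who use adaptive epochs.

In finance, Soner et al. (1995) proved that under proportional transaction costs a call option has no non-trivial super-replicating portfolio. Guasoni et al. (2008) identify super-replication prices with concave envelopes in a wide class of models, using a random walk on a geometric grid. The convexity found here is an analogue of that phenomenon, and Section 4 borrows their grid.

**Outline** Section 2 sets up notation, and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats option pricing. Section 5 concludes.

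## 2. Notation and Preliminaries

We allow any bounded SC that satisfies $\sigma(\mathbf x,\mathbf x')\ge\|\mathbf x-\mathbf x'\|$ for some norm. The decision $\mathbf x_t$ is a function of $\mathbf l_1,\dots,\mathbf l_{t-1}$ and of the learner's internal randomness, over which expectations are taken. The learner may know $Q$. Knowledge of the horizon is treated in Corollary 4.

For a fixed finite sequence $h=(\mathbf l_1,\dots,\mathbf l_T)$, possibly empty, write

$$\mathbf L(h)=\sum_{t=1}^T\mathbf l_t,\qquad Q(h)=\sum_{t=1}^T\|\mathbf l_t\|_2^2,\qquad C(h)=\mathbb E\left[\sum_{t=1}^{T}\mathbf x_t\cdot\mathbf l_t+\sum_{t=1}^{T-1}\sigma(\mathbf x_t,\mathbf x_{t+1})\right].$$

The expected augmented regret on $h$ is $C(h)-\min_{\mathbf u\in\mathcal K}\mathbf u\cdot\mathbf L(h)$.

## 3. Infeasibility by Convexity

The idea is that a loss $\mathbf v$ delivered in many equal installments uses almost no quadratic variation. The learner can predict all the installments after the first, but if $\mathbf v$ is short, acting on that prediction costs at least as much as it saves.

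**Lemma 1** *Suppose $|\mathbf v\cdot\mathbf z|\le\|\mathbf z\|$ for all $\mathbf z\in\mathbb R^N$. Given $h$ and $m\ge1$, let $h^\pm$ be $h$ followed by a block of $m$ copies of $\pm\mathbf v/m$. Then*

$$C(h^+)+C(h^-)\ge 2C(h).\tag{1}$$

**Proof** The learner's first decision $\mathbf y$ in the block is made before the sign is revealed, so it is the same for $h^+$ and $h^-$. Fix a sign, and let $D$ be the total SC paid between rounds of the block. By the triangle inequality, every decision $\mathbf x$ in the block satisfies

$$|\mathbf v\cdot(\mathbf x-\mathbf y)|\le\|\mathbf x-\mathbf y\|\le D .$$

The loss in the block is the average of $\pm\mathbf v\cdot\mathbf x$ over these $m$ decisions, so it is at least $\pm\mathbf v\cdot\mathbf y-D$. The block also adds at least $D$ to the SC. Hence $C(h^\pm)\ge C(h)\pm\mathbb E[\mathbf v\cdot\mathbf y]$, and adding the two inequalities gives (1). ■

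**Theorem 2** *Let $\mathcal K$ have at least two points. For every learner, every $Q>0$ and every $R$, there is a fixed sequence $h$ with $Q(h)<Q$ on which the expected augmented regret exceeds $R$.*

**Proof** Suppose not. Take distinct $\mathbf a,\mathbf b\in\mathcal K$, and let $\mathbf v=\epsilon(\mathbf b-\mathbf a)$ with $\epsilon>0$ small enough for Lemma 1 to apply. For $k\in\mathbb Z$ define

$$f(k)=\sup\{\,C(h)\ :\ \mathbf L(h)=k\mathbf v,\ \ Q(h)<Q\,\}.$$

The set is non-empty, since $m$ copies of $k\mathbf v/m$ have quadratic variation $k^2\|\mathbf v\|_2^2/m$. The assumed regret bound gives $f(k)\le R+k\,\mathbf v\cdot\mathbf u$ for every $\mathbf u\in\mathcal K$. So $f$ is finite, and using $\mathbf u=\mathbf a$ at $k$ and $\mathbf u=\mathbf b$ at $-k$,

$$f(k)+f(-k)\le 2R-k\epsilon\|\mathbf b-\mathbf a\|_2^2 .\tag{2}$$

Now let $h$ be any sequence in the definition of $f(k)$. The inequality $Q(h)<Q$ is strict, so $Q(h^\pm)=Q(h)+\|\mathbf v\|_2^2/m<Q$ for large $m$. Lemma 1 then gives $f(k+1)+f(k-1)\ge2C(h)$. Taking the supremum over $h$,

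$$f(k+1)+f(k-1)\ge2f(k).$$

Thus $f$ is a convex sequence, and $f(k)+f(-k)\ge 2f(0)$ for all $k$. This contradicts (2) for large $k$. ■

It remains to compare this with the original statement. Gofer assumes an *admissible triplet*. Its definition requires, among other things, a twice-differentiable $\Phi:\mathbb R^N\to\mathbb R$ whose gradient always lies in $\mathcal K$ and whose Hessian at $\mathbf 0$ is non-zero.

**Corollary 3 (Gofer, 2014, Theorem 3 and Corollary 4)** *Suppose that the problem has an admissible triplet, or that $\mathcal K$ is the probability simplex with $N\ge2$, or that $\mathcal K$ contains a ball about the origin. For any normed SC and any $Q>0$, bounded augmented regret on all sequences with quadratic variation below $Q$ cannot be guaranteed*

*(i) with certainty, by any learner;*

*(ii) by a deterministic learner, against an oblivious adversary that can simulate it;*

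*(iii) in expectation, by any learner, against an adaptive adversary that knows the expectation of its next decision.*

**Proof** If $\mathcal K$ were a single point, $\nabla\Phi$ would be constant and the Hessian would vanish. So $|\mathcal K|\ge2$ under each hypothesis. Each of the three guarantees would bound the expected augmented regret on every fixed sequence with $Q(h)<Q$, contrary to Theorem 2. ■

The argument also shows that the length of the game can be fixed in advance and disclosed to the learner.

**Corollary 4** *Let $|\mathcal K|\ge 2$. For every $Q>0$ and $R$ there is a $T_0$, independent of the learner, such that for each $T\ge T_0$ the sequence in Theorem 2 can be taken to have length exactly $T$, even if the learner knows $T$.*

**Proof** Otherwise, for infinitely many $T$ some learner, with cost function $C_T$, has expected augmented regret at most $R$ on all $h$ of length $T$ with $Q(h)<Q$. The bound extends to shorter $h$, because appending zeros cannot lower the regret. Put $C(h)=\limsup_T C_T(h)$ along these $T$. This is finite because $\mathcal K$ and $\sigma$ are bounded. It obeys the regret bound, and it obeys (1) because $\limsup$ is subadditive. The proof of Theorem 2 used no other property of $C$, so the same contradiction follows. ■

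**Remark** If a rate is wanted, one can follow Lemma 1 with the classical random-sign argument instead. Play $n$ blocks with independent uniform signs, and let $Z$ be the sum of the signs. By (1) and induction, the learner's mean cost is non-negative. With $w=\mathbf v\cdot(\mathbf b-\mathbf a)$, the better of $\mathbf a$ and $\mathbf b$ has mean loss $-\frac w2\mathbb E|Z|$. Khintchine's inequality $\mathbb E|Z|\ge\sqrt{n/2}$ (Szarek, 1976) shows that this one distribution forces mean augmented regret at least $w\sqrt{n/8}$ on every learner. Its quadratic variation is $n\|\mathbf v\|_2^2/m$. This is the probabilistic step that convexity replaces in Theorem 2.

## 4. Application to Option Pricing

Consider a stock with positive prices $S_0=1,S_1,\dots,S_T$. The quadratic variation of this path is $\sum_t\ln^2(S_t/S_{t-1})$. A possibly randomized trader starts with unit wealth. After seeing $S_0,\dots,S_{t-1}$ it holds $n_t$ shares and keeps the rest in cash, without borrowing or selling short. Its gain in period $t$ is $n_t(S_t-S_{t-1})$. For $1\le t<T$, rebalancing costs at least $cS_t|n_{t+1}-n_t|$, where $c>0$. Let $V_T$ be the final wealth.

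Splitting the initial wealth evenly and never trading ensures $V_T\ge\frac12\max\{1,S_T\}$. Gofer (2014, Theorem 13) showed, through a lengthy adaptation of his construction, that a bound on the quadratic variation cannot improve the factor $\frac12$. Super-replication by such traders therefore yields only the trivial price bound for an "at the money" call. Our argument carries over directly.

**Theorem 5** *For every trader, every $Q>0$ and every $\beta>1/2$, some price path with quadratic variation below $Q$ has $\mathbb E[V_T]<\beta\max\{1,S_T\}$.*

**Proof** Suppose not, and let $W(h)$ denote the expected final wealth on a path $h$. For $s$ in the grid $\{(1+c)^k:k\in\mathbb Z\}$, let $g(s)$ be the infimum of $W(h)$ over paths that end at $s$ and have quadratic variation below $Q$. Such paths exist, by fine subdivision, so $\beta\max\{1,s\}\le g(s)<\infty$. A constant path gives $g(1)\le1$.

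Take such a path $h$ ending at $s$, and extend it to a neighboring grid point $s'$ in $m$ steps of equal ratio. This adds $\ln^2(1+c)/m$ to the quadratic variation, which stays below $Q$ for large $m$. Let $n$ be the first holding in the extension, which does not depend on $s'$. Let $D$ be the total number of shares traded between periods of the extension.

All holdings in the extension are within $D$ of $n$, and the price moves monotonically. The gain is therefore at most $n(s'-s)+D|s'-s|$. The costs are at least $c\min\{s,s'\}D=D|s'-s|$. Hence

$$g(s')\le W(h)+\mathbb E[n]\,(s'-s).$$

Write $s=\theta s^-+(1-\theta)s^+$, where $s^\pm$ are the two neighbors of $s$. Averaging the last inequality with these weights and taking the infimum over $h$ gives $\theta g(s^-)+(1-\theta)g(s^+)\le g(s)$. So the piecewise linear interpolation of $g$ is concave. For grid points $s>1$ we have $1=\frac{s}{s+1}\cdot\frac1s+\frac1{s+1}\cdot s$, and thus

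$$1\ge g(1)\ge\frac{s\,g(1/s)+g(s)}{s+1}\ge\frac{2\beta s}{s+1}.$$

Letting $s\to\infty$ contradicts $\beta>1/2$. ■

## 5. Conclusion

A strict bound on the quadratic variation always leaves room for one more finely divided block, and a normed SC prevents the learner from exploiting that block. Together these facts make the worst-case cost convex in the cumulative loss, which rules out bounded regret. In the trading model they make the worst-case wealth concave in the final price, which rules out a non-trivial price bound.

**Future work** Lemma 1 needs a cost that is at least linear in small movements. For the cost $\|\mathbf x-\mathbf x'\|^2$, Gofer (2014) gives bounds in terms of $Q$ alone. One may ask whether an approximate form of the convexity argument gives an equally short treatment of the exponents between 1 and 2.
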